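# Fast Approximations to the Empirical Neural Tangent Kernel That Survive Feature Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The empirical neural tangent kernel of a classifier with $O$ outputs is often replaced by a scalar kernel, the pseudo-NTK. This replacement has been justified at initialization, but it is also applied to trained networks. We prove that it survives feature learning when there are many classes. For a deep fully-connected network of width $n$ with bounded spectral norms, whose weights have moved a Frobenius distance $R$ under cross-entropy SGD, the error is $\mathcal O\big((1+R)/\sqrt O+\sqrt{O/n}\big)$. Features can already change by a constant amount at $R\asymp1$. The dependence on $R$ is sharp, and at $R\asymp\sqrt O$ every scalar kernel can fail. For that regime we give an explicit approximation with one Kronecker product per layer, computed from forward passes. It is accurate at all inputs simultaneously after any training that is symmetric in the neurons and stable in the initialization. We verify this stability for smooth networks after a bounded number of SGD steps, each large enough to change the features of every class.

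## 1 Introduction

The empirical neural tangent kernel (eNTK) of a network $f_\theta:\mathbb R^d\to\mathbb R^O$ with parameter Jacobian $J$ is
$$\Theta(x,x')=J(x)J(x')^\top\in\mathbb R^{O\times O}.$$
On $N$ inputs it has $N^2O^2$ entries, too many to store for most classification problems. Mohamadi, Bae and Sutherland (2023) studied the scalar "sum of logits" kernel, or pseudo-NTK (pNTK),
$$\hat\Theta(x,x')=v^\top\Theta(x,x')v,\qquad v=\mathbf 1/\sqrt O .$$
They proved that $\hat\Theta I_O$ approximates $\Theta$ with relative error $\mathcal O(n^{-1/2})$ at initialization, for fixed $O$ and a fixed pair of inputs. In their experiments the error grows during training, and they left the analysis of SGD as a major open question.

The question matters because a main reason to use the eNTK is to study learned representations. Width alone cannot answer it. When features are learned, the eNTK can stay a constant distance from every scalar kernel as $n\to\infty$.

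We show that the number of classes takes over the role of width. Thus cheap approximations remain accurate in the case where they save the most. Let $R$ be the Frobenius distance traveled by the weights and $L$ the number of hidden layers. For $1\ll O\ll n$ and bounded spectral norms, the picture is as follows.

| Displacement | Features | Approximation |
|---|---|---|
| $R=0$ | initial | pNTK (Mohamadi et al., 2023) |
| $R\ll\sqrt O$ | can change by a constant | pNTK, for any data and any number of steps (Theorem 4.1) |
| $R\asymp\sqrt O$ | can change separately for every class | all scalar kernels can fail (Theorem 4.2); $L+1$ Kronecker products suffice under stable training (Theorems 4.3 and 4.4) |

We apply these results to kernel regression. We also identify a mechanism by which the eNTK and pNTK can give identical predictions at the end of training while differing as kernels.

**Scope.** The upper bounds hold at finite width, for fully-connected networks, in Frobenius norm. We report no experiments.

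## 2 Related Work

The class-diagonal form of the infinite-width NTK is due to Jacot et al. (2018), and it persists while training is lazy (Lee et al., 2019). Wei et al. (2022) noted that a freshly initialized last layer makes the expected eNTK class-diagonal for any backbone. Mohamadi et al. (2023) bounded the fluctuation around this expectation. These arguments require the last layer to be independent of the features, or the kernel to stay near its initial value.

For trained networks, Shan and Bordelon (2021) showed that the kernels of different outputs specialize to their own classes, while Seleznova et al. (2023) take a class-diagonal trained kernel as an assumption. Theorem 4.1 bounds how much specialization a given displacement permits. Yang and Hu (2021) derive feature-learning limits after finitely many steps, with fixed batch size and output dimension. Ba et al. (2022) and Moniri and Hassani (2026) treat one or two large steps in two-layer networks. In our setting the depth is arbitrary, and the number of outputs, the batch size and the rank of the update can all grow. Our approximation belongs to the family of sums of separable kernels reviewed by Álvarez et al. (2012).

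We borrow several proof ideas. Yang (2020) proved that weights are asymptotically free from activation derivatives at initialization, and our approximation is the formula that such freeness predicts. Playing concentration against the small entropy of diagonal matrices is an established method in free probability; see Jekel and Kunnawalkam Elayavalli (2024, Lemma 2.10), who use Haar unitaries. We replace unitary invariance by permutation invariance, which training preserves. Our propagation of concentration through matrix operations is in the spirit of Louart and Couillet (2018). The conservation law in Lemma B.1 appears in Kunin et al. (2021), and the kernel representation of stationary points in Section 6 follows Lyu and Li (2020).

## 3 Pseudo-NTK and Kronecker-NTK

Let $2\le O\le n$, and consider
$$h_0=x,\qquad z_l=W_lh_{l-1},\qquad h_l=n^{-1/2}\phi(\sqrt n\,z_l)\quad(1\le l\le L),\qquad f=W_{L+1}h_L,$$
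with all hidden widths equal to $n$. The activation $\phi$ is 1-Lipschitz, and $\dot\phi$ is a version of its derivative with values in $[-1,1]$. We call $u_l(x)=\dot\phi(\sqrt n\,z_l(x))$ the *gates* of layer $l$. Put
$$\Phi_l(x,x')=\langle h_{l-1}(x),h_{l-1}(x')\rangle,\qquad B_l(x)=W_{L+1}\operatorname{diag}(u_L(x))\cdots W_{l+1}\operatorname{diag}(u_l(x)).$$
The chain rule gives
$$\Theta(x,x')=\Phi_{L+1}(x,x')I_O+\sum_{l=1}^L\Phi_l(x,x')\,B_l(x)B_l(x')^\top. \tag{1}$$

Our new approximation keeps two statistics of the gates in each layer. With $\bar u$ the average coordinate of $u$, they are
$$q_j(x,x')=\bar u_j(x)\,\bar u_j(x'),\qquad p_j(x,x')=\tfrac1n\langle u_j(x),u_j(x')\rangle-q_j(x,x').$$
From the weights alone, compute
$$\omega_{ij}=\tfrac1n\|W_j\cdots W_{i+1}\|_F^2\quad(i<j\le L),\qquad M_j=(W_{L+1}\cdots W_{j+1})(W_{L+1}\cdots W_{j+1})^\top .$$
Define scalar kernels recursively, with pointwise products, by
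$$b_j=(p_j+q_j)\Phi_j+p_j\sum_{i<j}\omega_{ij}\,b_i\,q_{i+1}\cdots q_{j-1},\qquad k_j=b_j\,q_{j+1}\cdots q_L .$$
The **Kronecker-NTK** (kNTK) is
$$\tilde\Theta(x,x')=\Phi_{L+1}(x,x')I_O+\sum_{j=1}^Lk_j(x,x')\,M_j. \tag{2}$$

It is positive semidefinite by the Schur product theorem, and it needs no backward passes. On $N$ inputs it occupies $(L+1)N^2+LO^2$ numbers. Multiplying it by a vector takes $\mathcal O(L(N^2O+NO^2))$ operations.

Here is the intuition behind both approximations. Training correlates the gates with the weights, so we allow the gates to be adversarial. For one pair of inputs, the adversary effectively chooses $2Ln$ bits. For any fixed choice, a Frobenius deviation $\delta$ in $B_l(x)B_l(x')^\top$ has probability about $e^{-cn\delta^2}$. The adversary can therefore produce a deviation of constant size, however many classes there are. The block itself has Frobenius norm of order $\sqrt O$.

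## 4 Approximation Quality After Training

Let $\Psi=\sum_{l\le L}|\Phi_l|$. We call a kernel $\Theta'$ **$\varepsilon$-accurate** on a set $\mathcal D$ if
$$\|\Theta(x,x')-\Theta'(x,x')\|_F\le\varepsilon\sqrt O\,\Psi(x,x')\qquad\text{for all }x,x'\in\mathcal D.$$
A scalar kernel is identified with its product with $I_O$. The terms of (1) are positive semidefinite kernels, so for finite $\mathcal D$ this implies
$$\frac{\|\Theta(\mathcal D,\mathcal D)-\Theta'(\mathcal D,\mathcal D)\|_F}{\|\Theta(\mathcal D,\mathcal D)\|_F}\le\varepsilon\,\frac{\|\Psi(\mathcal D,\mathcal D)\|_F}{\|\Phi_{L+1}(\mathcal D,\mathcal D)\|_F}. \tag{3}$$
The last ratio is observable from forward passes. It is $\mathcal O(L)$ when the feature Gram matrices of the layers have comparable size.

Let $\mathcal L_r$ be the mean cross-entropy of the logits $\gamma f$ on batch $r$, where $\gamma>0$. We consider iterates
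$$\theta_t=a_t\theta_0-\sum_{r<t}\eta_{tr}\nabla\mathcal L_r(\theta_r) \tag{4}$$
with deterministic coefficients. This covers SGD with momentum, weight decay and any schedule fixed in advance. Without weight decay, $a_t=1$. We measure displacement by the seminorm
$$|\theta|^2=\sum_{l=2}^{L+1}\|W_l\|_F^2,$$
which ignores the first layer.

**A Note on Parameterization.** Random weights have variance $1/n$. Taking $\gamma=1$ with constant step sizes gives the maximal update parameterization (Yang and Hu, 2021). For ReLU, the fan-in convention of Mohamadi et al. multiplies the terms of (1) by positive constants. Our kernel bounds are proved term by term, so they hold under any such reweighting.

### 4.1 pNTK Converges to the Trained eNTK as Classes Grow

**Theorem 4.1 (Informal).** *Start the hidden layers from arbitrary weights, and the last layer from independent Gaussians. Train by (4) on any data, for any number $t$ of steps, and let $R_t=|\theta_t-a_t\theta_0|$. With high probability, if the spectral norms at times $0$ and $t$ are bounded, the pNTK at $\theta_t$ is $\varepsilon$-accurate with*
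$$\varepsilon=\mathcal O\left(\frac{1+R_t}{\sqrt O}+\sqrt{\frac On}\right).$$

Appendix B has the formal statement and proof. The theorem covers ReLU networks and the fine-tuning of pretrained backbones. The first layer may change arbitrarily.

For example, take a Gaussian ReLU network with $d\le n$ and inputs in the unit ball. If all its layers have spectral norm at most $\kappa$, each layer's gradient has Frobenius norm at most $\sqrt2\gamma\kappa^L$. So after any fixed number of maximal-update steps, $R_t$ and the spectral norms are bounded independently of $n$ and $O$. The error is then $\mathcal O(O^{-1/2}+\sqrt{O/n})$.

### 4.2 Scalar Kernels Fail at Distance $\sqrt O$

**Theorem 4.2 (Informal).** *For every $1\le m\le O/2$, one cross-entropy gradient step of a sufficiently wide tanh network can have $R_1\le\sqrt m$, bounded spectral norms, and the following effects. The preactivations of $m$ training inputs move by a constant, and every scalar kernel has relative error at least $c\sqrt{m/O}$ at some input.*

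This is proved in Appendix E. It shows that the term $(1+R_t)/\sqrt O$ is attained by gradient descent throughout $1\lesssim R_t\lesssim\sqrt O$.

**Remark.** In this example with $m=1$, the approximation by the *first* logit has constant relative error, while the sum of logits has error $\mathcal O(O^{-1/2})$. This supports the preference of Mohamadi et al. for the sum of logits away from initialization. The same example shows that their convergence result for the largest eigenvalue does not survive training.

### 4.3 kNTK Converges Beyond That Distance

The next theorem places no restriction on the displacement from initialization.

**Theorem 4.3 (Informal).** *Let $\theta^\circ$ be a $K$-Lipschitz function of Gaussian initial weights, with bounded spectral norms and a law invariant under permutations of each layer's neurons. With high probability, every $\theta$ with bounded spectral norms has a kNTK that is $\varepsilon$-accurate on all of $\mathbb R^d$, with*
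$$\varepsilon=\mathcal O\left(\frac{K+|\theta-\theta^\circ|}{\sqrt O}+K\sqrt{\frac On}\right).$$

The proof is in Appendix C. Some stability assumption is necessary: Appendix E gives a permutation-invariant law for which $\Omega(O)$ Kronecker products are needed.

We verify stability for SGD with steps of size $\asymp O$ on the mean loss. With balanced classes, such a step gives each class a constant learning rate.

**Theorem 4.4 (Informal).** *Let $\phi$ be smooth, and either let it be odd or keep the weights centered. Let the classes be balanced, and let the inputs be sampled from the unit ball with second moment $\mathcal O(1/O)$ in spectral norm. After a fixed number of steps of size $\mathcal O(O)$ from Gaussian initialization, with high probability the kNTK is $\varepsilon$-accurate on all of $\mathbb R^d$, where up to logarithmic factors*
$$\varepsilon=\mathcal O\big(O^{-1/2}+\sqrt{O/n}\big).$$
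*Any further training that moves the weights a distance $R$, with bounded spectral change, adds $\mathcal O(R/\sqrt O)$ up to the same factors.*

The formal version in Appendix D has deterministic conditions on the data, and allows any dependence of labels on inputs. It includes the example of Theorem 4.2 with $m=\lfloor O/2\rfloor$. There the kNTK's error tends to zero, while every scalar kernel has constant error.

## 5 Application: Spectra and Regression on a New Task

By the Hoffman–Wielandt inequality, (3) also bounds the relative $\ell_2$ distance between the two sorted lists of $NO$ eigenvalues.

For regression, take a training set $\mathcal D$ and a test set $\mathcal X$, each of $N$ points. Let
$$S=\Theta(\mathcal X,\mathcal D)(\Theta(\mathcal D,\mathcal D)+\lambda I)^{-1},$$
and define $S'$ likewise from $\Theta'$.

**Corollary 5.1.** *Let $\Theta'$ be positive semidefinite and $\varepsilon$-accurate on $\mathcal D\cup\mathcal X$. Let $Y\in\mathbb R^{O\times N}$ have columns summing to zero. Assign classes to outputs by an independent uniform permutation matrix $Q$. Then, with $\Psi$ evaluated on $\mathcal D\cup\mathcal X$,*
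$$\mathbb E_Q\|(S-S')\operatorname{vec}(QY)\|^2\le\frac{2\varepsilon^2\|Y\|^2\|\Psi\|_F^2}{\lambda^2}\left(1+\sqrt{\frac{\|\Theta'(\mathcal X,\mathcal X)\|}{4\lambda}}\right)^2 .$$

Suppose the labels are centered one-hot vectors of balanced classes, and the kernels $\Phi_l$ and $\Theta'$ have bounded entries and spectral norms $\mathcal O(N/O)$. For $\lambda\asymp N/O$, the mean squared discrepancy per test point is then $\mathcal O(\varepsilon^2)$. The random assignment matters: in Theorem 4.2, the error lies along the labels used for training.

## 6 Application: The End of Training

Lemma B.1 shows that the hidden layers enter the pNTK with a factor $a_t^2$. Weight decay therefore drives the pNTK to the last-layer kernel $\Phi_{L+1}$, provided the weights stay bounded. Its predictions can nevertheless agree with those of the eNTK.

Let $S_0(x)=\Theta(x,\mathcal D)\Theta(\mathcal D,\mathcal D)^+$, where $+$ is the pseudoinverse, and
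$$f^{\rm lin}(x)=f(x)+S_0(x)\operatorname{vec}(Y-f(\mathcal D)).$$
Define $\hat S_0$ and $\hat f^{\rm lin}$ likewise from the pNTK.

**Proposition 6.1.** *Let a ReLU network be stationary for cross-entropy with positive weight decay on $(\mathcal D,Y)$. Gates at zero preactivations may take any values in $[0,1]$, provided the gradient and the kernels use the same values. Then $\hat\Theta=\Phi_{L+1}$. With $\bar Y=(I-vv^\top)Y$, for every $x$ and every $c\in\mathbb R$,*
$$f^{\rm lin}(x)-\hat f^{\rm lin}(x)=(S_0(x)-\hat S_0(x))\operatorname{vec}(\bar Y-cf(\mathcal D)).$$

If the training logits are a nonzero multiple of $\bar Y$, as under neural collapse (Papyan et al., 2020), the two predictors agree at every input. Yet the proof, in Appendix F, exhibits a direction in which the kernels differ by a factor $L+1$. This is a possible explanation of the agreement observed by Mohamadi et al. We do not claim that their runs reached stationarity.

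## 7 Discussion

With many classes, a small number of scalar kernels can describe the eNTK well outside the lazy regime. One suffices until the weights have moved a distance of order $\sqrt O$. Beyond that, $L+1$ suffice as long as training is stable.

Our constants are exponential in depth. The bound in Theorem 4.4 also grows rapidly with the number of large steps, and its prefactor stays $O^{o(1)}$ only for up to $c\log\log O$ of them. We have not verified stability for large steps with ReLU, or for many small steps whose sizes sum to order $O$. Either would extend the guarantee through Theorem 4.3. It also remains open to approximate the few directions aligned with the training labels, which a Frobenius bound does not control.

## References

- Álvarez, M., Rosasco, L., Lawrence, N. (2012). Kernels for vector-valued functions: a review. *Foundations and Trends in Machine Learning*.
- Ba, J., Erdogdu, M., Suzuki, T., Wang, Z., Wu, D., Yang, G. (2022). High-dimensional asymptotics of feature learning. *NeurIPS*.
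- Boucheron, S., Lugosi, G., Massart, P. (2013). *Concentration Inequalities*. Oxford.
- Jacot, A., Gabriel, F., Hongler, C. (2018). Neural tangent kernel. *NeurIPS*.
- Jekel, D., Kunnawalkam Elayavalli, S. (2024). Upgraded free independence phenomena for random unitaries. arXiv:2404.17114.
- Kunin, D., Sagastuy-Brena, J., Ganguli, S., Yamins, D., Tanaka, H. (2021). Neural mechanics. *ICLR*.
- Lee, J., et al. (2019). Wide neural networks of any depth evolve as linear models under gradient descent. *NeurIPS*.
- Louart, C., Couillet, R. (2018). Concentration of measure and large random matrices with an application to sample covariance matrices. Preprint.
- Lyu, K., Li, J. (2020). Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*.
- Mohamadi, M. A., Bae, W., Sutherland, D. J. (2023). A fast, well-founded approximation to the empirical neural tangent kernel. *ICML*. arXiv:2206.12543.
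- Moniri, B., Hassani, H. (2026). Feature learning in linear-width two-layer networks: two vs. one step of gradient descent. arXiv:2605.17767.
- Papyan, V., Han, X. Y., Donoho, D. (2020). Prevalence of neural collapse during the terminal phase of deep learning training. *PNAS*.
- Seleznova, M., Weitzner, D., Giryes, R., Kutyniok, G., Chou, H.-H. (2023). Neural (tangent kernel) collapse. *NeurIPS*.
- Shan, H., Bordelon, B. (2021). A theory of neural tangent kernel alignment and its influence on training. arXiv:2105.14301.
- Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge.
- Wei, A., Hu, W., Steinhardt, J. (2022). More than a toy. *ICML*. arXiv:2203.06176.
- Yang, G. (2020). Tensor programs III: neural matrix laws. arXiv:2009.10685.
- Yang, G., Hu, E. (2021). Tensor programs IV: feature learning in infinite-width neural networks. *ICML*.

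## Appendix A: Concentration Uniformly Over Gates

### A.1 Background

We write $\|\cdot\|$ for the spectral norm and $\tau(A)=\operatorname{tr}(A)/n$. Lipschitz constants refer to Frobenius norms, and to $|\cdot|$ for $\theta$. Constants $C_L$ depend only on $L$. For $\kappa\ge1$, put
$$\mathcal B_\kappa=\{\theta:\|W_l\|\le\kappa\text{ for }2\le l\le L+1\},\qquad\beta=2L\kappa^{2L}.$$
Let $\operatorname{proj}_\kappa$ be the Frobenius projection onto $\{A:\|A\|\le\kappa\}$. It is 1-Lipschitz and commutes with left and right multiplication by orthogonal matrices.

We use three standard facts.

**(G1)** If $\xi\sim\mathcal N(0,I/n)$ in any dimension and $F$ is real and $K$-Lipschitz, then $\operatorname{Var}F(\xi)\le K^2/n$ and $\Pr(F>\mathbb EF+K\delta)\le e^{-n\delta^2/2}$ (Boucheron et al., 2013, Theorems 3.20 and 5.6).

**(G2)** If $W$ has independent $\mathcal N(0,1/n)$ entries and at most $n$ rows and columns, then $\Pr(\|W\|>2+\delta)\le e^{-n\delta^2/2}$. This follows from Vershynin (2018, Theorem 7.3.1) and (G1).

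**(G3)** If $w\sim\mathcal N(0,I_n/n)$ and $A$ is fixed, then $|w^\top Aw-\tau(A)|\le C\|A\|n^{-1/4}$ with probability at least $1-2e^{-\sqrt n}$. This is the Hanson–Wright inequality (Vershynin, 2018, Theorem 6.2.1) with $\|A\|_F\le\sqrt n\|A\|$.

### A.2 Chains With Arbitrary Gates

Treat the gates as free variables $\mathbf u=(u_j,u_j')_{j\le L}\in[-1,1]^{2Ln}$, and define $p_j,q_j$ from them as in Section 3. Put
$$\mathcal W_j(A)=W_jAW_j^\top,\qquad\mathcal U_j(A)=\operatorname{diag}(u_j)A\operatorname{diag}(u'_j),\qquad\mathcal F_j(A)=q_jA+p_j\tau(A)I_n .$$
Call a linear map on matrices *contractive* if it increases neither the spectral nor the Frobenius norm. The maps $\mathcal U_j$ are contractive. So are the $\mathcal F_j$, because $|p_j|+|q_j|\le1$ by Cauchy–Schwarz. Both are bilinear in $(u_j,u_j')$.

For a family $\mathcal T=(\mathcal T_j)$ of linear maps, define
$$G_l^{\mathcal T}(\theta)=\mathcal W_{L+1}\mathcal T_L\mathcal W_L\cdots\mathcal W_{l+1}\mathcal T_l(I_n).$$
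At the actual gates of $x$ and $x'$, we have $G_l^{\mathcal U}=B_l(x)B_l(x')^\top$.

**Lemma A.1.** *For fixed contractive maps $\mathcal T_j$, the matrix $G_l^{\mathcal T}$ and every intermediate matrix in its evaluation have spectral norm at most $\kappa^{2L}$ and are $\beta$-Lipschitz on $\mathcal B_\kappa$.*

*Proof.* There are at most $2L$ weight factors, which gives the norm bound. For the Lipschitz bound, replace these factors one at a time and use $\|ABC\|_F\le\|A\|\|B\|_F\|C\|$. ∎

**Lemma A.2.** *Let $\xi\sim\mathcal N(0,I/n)$. Suppose $Z(\xi;\mathbf u)\in\mathbb R^{O\times O}$ is affine in each of the $2L$ gate vectors, and $K$-Lipschitz in $\xi$ for each $\mathbf u$. With probability at least $1-e^{-n}$,*
$$\sup_{\mathbf u}\|Z(\xi;\mathbf u)-\mathbb EZ(\xi;\mathbf u)\|_F\le K\left(\frac O{\sqrt n}+\sqrt{4L+2}\right).$$

*Proof.* Fix $\mathbf u$. Summing the variance bound of (G1) over $O^2$ entries gives $\mathbb E\|Z-\mathbb EZ\|_F\le KO/\sqrt n$. This norm is $K$-Lipschitz in $\xi$, so it exceeds the stated bound with probability at most $e^{-(2L+1)n}$.

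The norm is convex in each gate vector separately, so its supremum is attained on $\{-1,1\}^{2Ln}$. Take a union bound over these $2^{2Ln}$ points. ∎

## Appendix B: Convergence of the pNTK

Let $w_t=(W_{L+1}^t)^\top v$ be the read-out vector of the sum of logits.

**Lemma B.1.** *Fix the batches and the initial hidden layers, and let $W^0_{L+1}$ have independent $\mathcal N(0,1/n)$ entries. Then $w_t=a_tw_0$. The vector $w_0\sim\mathcal N(0,I_n/n)$ is independent of the whole trajectory of the hidden layers.*

*Proof.* Write $W_{L+1}=W^\perp+vw^\top$, where $W^\perp=(I-vv^\top)W_{L+1}$. The softmax is unchanged by adding a multiple of $v$ to the logits, so it does not depend on $w$.

The gradient $\delta$ of the loss in the logits is orthogonal to $v$. Hence the backpropagated vector $W_{L+1}^\top\delta=(W^\perp)^\top\delta$ does not depend on $w$, and the last-layer gradient $\delta h_L^\top$ has no component along $v$.

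By induction in (4), $w_t=a_tw_0$, and all other weights are functions of $W^{\perp,0}$. This Gaussian matrix is independent of $w_0$. ∎

**Theorem B.2 (Formal version of Theorem 4.1).** *In the setting of Lemma B.1, fix $\kappa\ge4$, a time $t$ with $|a_t|\le1$, and a set $\mathcal D$ of $N$ inputs, which may include training inputs. With probability at least $1-3LN^2e^{-\sqrt n}$, the following holds. If $\theta_0,\theta_t\in\mathcal B_\kappa$, then the pNTK at $\theta_t$ is $\varepsilon$-accurate on $\mathcal D$ with*
$$\varepsilon=C_L\kappa^{2L}\left(\frac{1+R_t}{\sqrt O}+\sqrt{\frac On}\right).$$

*Proof.* We may assume $\|W_j^0\|\le\kappa$ for $2\le j\le L$. Fix $l\le L$ and write
$$G_l^{\mathcal U}(\theta)=W_{L+1}A(\theta;\mathbf u)W_{L+1}^\top,$$
where $A$ involves only hidden weights. Put $W=W_{L+1}^0$, $A_0=A(a_t\theta_0;\mathbf u)$ and $A_t=A(\theta_t;\mathbf u)$. For fixed gates, $A_0$ is deterministic and $\|A_0\|\le\kappa^{2L-2}$.

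*Step 1: arbitrary gates at the initial weights.* The matrix $Z=\operatorname{proj}_\kappa(W)A_0\operatorname{proj}_\kappa(W)^\top$ is $2\kappa^{2L}$-Lipschitz in $W$. Since $\mathbb E[WA_0W^\top]=\tau(A_0)I_O$, (G2) and $O\le n$ give
$$\|\mathbb EZ-\tau(A_0)I_O\|_F\le2\sqrt O\,\kappa^{2L}\,\mathbb E\big[\|W\|^2\mathbf 1\{\|W\|>4\}\big]\le C\kappa^{2L}.$$
By Lemma A.2, outside an event of probability $e^{-n}$, if $\|W\|\le\kappa$ then
$$\|WA_0W^\top-\tau(A_0)I_O\|_F\le C_L\kappa^{2L}(1+O/\sqrt n)\qquad\text{for all }\mathbf u. \tag{5}$$

*Step 2: moving the weights with the gates held fixed.* If $\theta_0,\theta_t\in\mathcal B_\kappa$, Lemma A.1 gives, for all $\mathbf u$,
$$\|G_l^{\mathcal U}(\theta_t)-a_t^2WA_0W^\top\|_F\le\beta R_t,\qquad\sqrt O\,|\tau(A_t)-\tau(A_0)|\le\sqrt{O/n}\,\beta R_t. \tag{6}$$

*Step 3: identifying the scalar.* Now let $\mathbf u$ be the gates of the trained network at $x,x'\in\mathcal D$. By Lemma B.1, $v^\top G_l^{\mathcal U}(\theta_t)v=a_t^2w_0^\top A_tw_0$, and $w_0$ is independent of $A_t$. Apply (G3) conditionally on $A_t$. Outside an event of probability $2e^{-\sqrt n}$,
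$$\sqrt O\,|w_0^\top A_tw_0-\tau(A_t)|\le C\|A_t\|\sqrt O\,n^{-1/4}\le C\|A_t\|(1+O/\sqrt n). \tag{7}$$

Combining (5)–(7), at $\theta_t$ we have
$$\|G_l^{\mathcal U}-(v^\top G_l^{\mathcal U}v)I_O\|_F\le C_L\kappa^{2L}(1+R_t+O/\sqrt n).$$
Multiply by $|\Phi_l(x,x')|$ and sum over $l$ in (1). The total failure probability is at most $Le^{-n}+2LN^2e^{-\sqrt n}$. ∎

## Appendix C: Convergence of the kNTK

**Lemma C.1.** *At the actual gates, $\tilde\Theta=\Phi_{L+1}I_O+\sum_{l\le L}\Phi_lG_l^{\mathcal F}$.*

*Proof.* Let $A_1=\Phi_1I$ and $A_{j+1}=\mathcal W_{j+1}\mathcal F_j(A_j)+\Phi_{j+1}I$. By linearity, the right-hand side is $A_{L+1}$. Put $\Gamma_{ij}=(W_j\cdots W_{i+1})(W_j\cdots W_{i+1})^\top$, with $\Gamma_{jj}=I$. We claim that
$$A_j=\Phi_jI+\sum_{i<j}b_i\,q_{i+1}\cdots q_{j-1}\,\Gamma_{ij}.$$
This holds for $j=1$. If it holds for $j\le L$, then $\tau(\Gamma_{ij})=\omega_{ij}$ and the definition of $b_j$ give
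$$\mathcal F_j(A_j)=\sum_{i\le j}b_i\,q_{i+1}\cdots q_j\,\Gamma_{ij}.$$
This proves the claim for $j+1$. The case $j=L+1$ is (2). ∎

A law of weights is *permutation invariant* if the law of $(W_l)_{l=2}^{L+1}$ is preserved by $W_l\mapsto Q_lW_lQ_{l-1}^\top$, for all permutation matrices $Q_1,\dots,Q_L$ and $Q_{L+1}=I$.

**Theorem C.2 (Formal version of Theorem 4.3).** *Let $K,\kappa\ge1$ and $\xi\sim\mathcal N(0,I/n)$. Let $\theta^\circ(\xi)\in\mathcal B_\kappa$ be $K$-Lipschitz with a permutation-invariant law. With probability at least $1-Le^{-n}$, for every $\theta\in\mathcal B_\kappa$ the kNTK at $\theta$ is $\varepsilon$-accurate on $\mathbb R^d$, with*
$$\varepsilon=C_L\kappa^{4L}\left(\frac{K+|\theta-\theta^\circ|}{\sqrt O}+K\sqrt{\frac On}\right).$$

*Proof.* Fix $l$ and let $Z(\theta;\mathbf u)=G_l^{\mathcal U}(\theta)-G_l^{\mathcal F}(\theta)$. We first bound $\mathbb EZ(\theta^\circ;\mathbf u)$ for fixed gates.

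*Step 1: averaging over permutations.* In $G_l^{\mathcal U}$, permuting the neurons of layer $j$ has the same effect as applying one common permutation to $u_j$ and $u_j'$. Let $\mathcal P_j$ be the average of $\mathcal U_j$ over these permutations. It is contractive. Averaging independently in each layer gives
$$\mathbb EG_l^{\mathcal U}(\theta^\circ)=\mathbb EG_l^{\mathcal P}(\theta^\circ).$$
The map $\mathcal P_j$ multiplies diagonal entries by $\langle u_j,u'_j\rangle/n=p_j+q_j$. It multiplies off-diagonal entries by
$$\frac{n^2q_j-n(p_j+q_j)}{n(n-1)}=q_j-\frac{p_j}{n-1}.$$
Writing $A^{\rm d}$ for the diagonal part of $A$, we obtain
$$(\mathcal P_j-\mathcal F_j)(A)=p_j\big(A^{\rm d}-\tau(A)I\big)-\frac{p_j}{n-1}(A-A^{\rm d}). \tag{8}$$

*Step 2: the diagonals are nearly constant.* At $\theta^\circ$, let $A^{(l)}=I$ and $A^{(j+1)}=\mathcal W_{j+1}\mathcal F_j(A^{(j)})$. Telescoping gives
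$$G_l^{\mathcal P}-G_l^{\mathcal F}=\sum_{j=l}^L\mathcal W_{L+1}\mathcal P_L\cdots\mathcal P_{j+1}\mathcal W_{j+1}(\mathcal P_j-\mathcal F_j)(A^{(j)}). \tag{9}$$
Let $A=A^{(j)}$. Permuting layer $j$ conjugates $A$ by that permutation, so its diagonal entries have a common mean $\mu$. By Lemma A.1, each entry is $\beta K$-Lipschitz in $\xi$. Hence (G1) gives
$$\mathbb E\|A^{\rm d}-\tau(A)I\|_F^2\le\sum_{a=1}^n\mathbb E(A_{aa}-\mu)^2\le\beta^2K^2 .$$
The second term of (8) has Frobenius norm at most $\kappa^{2L}\sqrt n/(n-1)\le\beta$. So (8) has expected Frobenius norm at most $2\beta K$, and (9) yields
$$\|\mathbb EZ(\theta^\circ;\mathbf u)\|_F\le L\kappa^{2L}\cdot2\beta K=\beta^2K .$$

*Step 3: all gates and all weights.* The matrix $Z$ is affine in each gate vector and $2\beta$-Lipschitz in $\theta$. Apply Lemma A.2 at $\theta^\circ$, and then move to $\theta$. With probability at least $1-e^{-n}$, for all $\mathbf u$ and all $\theta\in\mathcal B_\kappa$,
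$$\|Z(\theta;\mathbf u)\|_F\le\beta^2K+2\beta K\big(O/\sqrt n+\sqrt{4L+2}\big)+2\beta|\theta-\theta^\circ|.$$
Substitute the actual gates of $\theta$ at $x,x'$. Multiply by $|\Phi_l|$ and sum over $l$, using (1) and Lemma C.1. ∎

## Appendix D: Stability of Large SGD Steps

**Setting D.** Fix $T\ge1$ and $\Lambda\ge\max(2,\log O)$. We assume the following.

- We have $d\le n$, and $\phi$ is differentiable with $c_\phi$-Lipschitz derivative.
- Either $\phi$ is odd and $\Pi=I_n$, or $\Pi=I_n-\mathbf 1\mathbf 1^\top/n$. Put $\Pi_l=\Pi$ for hidden layers, $\Pi_0=I_d$ and $\Pi_{L+1}=I_O$.
- The initial weights are $W_l^0=\Pi_l\xi_l\Pi_{l-1}$, where $\xi$ has independent $\mathcal N(0,1/n)$ entries. Training follows (4), with each layer's gradient $G$ replaced by $\Pi_lG\Pi_{l-1}$. For $\Pi=I_n$ this is ordinary SGD.
- Each batch is deterministic and splits into groups of $s\le O$ examples. Each group's input matrix $X\in\mathbb R^{d\times s}$ and one-hot label matrix $Y\in\mathbb R^{O\times s}$ satisfy $\|X\|,\|Y\|\le\Lambda$. The first $T$ batches contain $N_g$ groups in total.
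- For all $t\le T$, we have $\gamma,|a_t|\le\Lambda$ and $\sum_r|\eta_{tr}|\le\Lambda s$.

To recover Theorem 4.4, take $s=O$ and independent examples with $\|x\|\le1$, $\|\mathbb Exx^\top\|\le c/O$, and class probabilities at most $c/O$. By the matrix Chernoff bound (Tropp, 2012, Theorem 1.1), with probability $1-\delta$ all groups satisfy $\|X\|^2,\|Y\|^2\le C(c+\log(dON_g/\delta))$.

**Theorem D.1 (Formal version of Theorem 4.4).** *In Setting D there is $C=C(L,c_\phi)$ such that the following holds with probability at least $1-6LN_ge^{-n}$. For every $\theta$ with $\theta-\theta_T\in\mathcal B_\Lambda$, the kNTK at $\theta$ is $\varepsilon$-accurate on $\mathbb R^d$, with*
$$\varepsilon=\Lambda^{C^T}\left(\frac{1+|\theta-\theta_T|}{\sqrt O}+\sqrt{\frac On}\right).$$

The training map need not be globally Lipschitz. We construct a Lipschitz map that stays close to it, one operation at a time.

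Let $\mathbb G$ be the group of signed permutation matrices if $\Pi=I_n$, and of permutation matrices otherwise. It commutes with $\Pi$ and fixes no nonzero vector in the range of $\Pi$. One copy of $\mathbb G$ acts on the index of each hidden layer, while input, output and example indices are left fixed. This action preserves the law of $\xi$. A matrix function of $\xi$ is *equivariant* if acting on $\xi$ acts correspondingly on its indices.

**Lemma D.2.** *Let $B(\xi)\in\mathbb R^{n\times s}$ be equivariant and $K$-Lipschitz, with rows indexed by a hidden layer and $B=\Pi B$. Then $\mathbb EB=0$, and $\|B\|\le8K$ with probability at least $1-e^{-n}$.*

*Proof.* The columns of $\mathbb EB$ lie in the range of $\Pi$ and are fixed by $\mathbb G$, so they vanish.

Take $1/4$-nets of the two unit spheres, each with at most $9^n$ points. Then $\|B\|\le2\max y^\top By'$ over the nets. By (G1), the maximum exceeds $4K$ with probability at most $9^{2n}e^{-8n}\le e^{-n}$. ∎

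**Lemma D.3.** *If $F\in\mathbb R^{O\times s}$ and $s\le O$, the columnwise softmax $P$ of $F$ satisfies $\|P\|\le\|F\|+e$.*

*Proof.* If $\|F\|^2\ge O$, use $\|P\|\le\|P\|_F\le\sqrt s$.

Otherwise every column of $F$ has mean at least $-1$. By Jensen's inequality, every softmax denominator is then at least $O/e$. Thus $F_{ci}\le1$ implies $P_{ci}\le e^2/O$.

Each row of $F$ has at most $\|F\|^2$ entries above $1$, so the row sums of $P$ are at most $\|F\|^2+e^2$. The column sums equal $1$. Finally, $\|P\|^2$ is at most the largest row sum times the largest column sum. ∎

*Proof of Theorem D.1.* Call a matrix $A(\xi)$ **$K$-tame** if it has a surrogate $A^\circ(\xi)$ such that:

- $A^\circ$ is equivariant and $K$-Lipschitz;
- $\|A^\circ\|\le K$ for every $\xi$;
- $\|A-A^\circ\|_F\le K$ outside the exceptional events introduced below.

Each exceptional event will have probability at most $e^{-n}$.

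By (G2), each initial layer is $4$-tame, with surrogate $\operatorname{proj}_4(W_l^0)$ and one exceptional event. The data matrices are $\Lambda$-tame. We now check five operations on $K$-tame arguments, where $K\ge\Lambda$.

*1. Transposes and linear combinations.* Transposition preserves tameness. A combination $\sum_ic_iA_i$ of matrices with the same index types is $K\sum_i|c_i|$-tame.

*2. Products.* The product $AB$ is $3K^2$-tame, with surrogate $A^\circ B^\circ$. This surrogate has norm at most $K^2$ and is $2K^2$-Lipschitz. Since $\|B\|\le2K$ outside the exceptional events,
$$\|AB-A^\circ B^\circ\|_F\le\|A-A^\circ\|_F\|B\|+\|A^\circ\|\|B-B^\circ\|_F\le3K^2.$$

*3. Activations.* Let $H=\Pi\,n^{-1/2}\phi(\sqrt nZ)$, and define $B$ by the same formula from $Z^\circ$. Then $B$ is $K$-Lipschitz and $\|H-B\|_F\le K$. It is equivariant, using oddness of $\phi$ when $\mathbb G$ contains signs. By Lemma D.2, $H$ is $8K$-tame with surrogate $\operatorname{proj}_{8K}(B)$. This adds one exceptional event.

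*4. Loss gradients.* By Lemma D.3, and because softmax is 1-Lipschitz, $\operatorname{softmax}(\gamma F)-Y$ is $(\gamma K+e+\Lambda)$-tame. Its surrogate is $\operatorname{softmax}(\gamma F^\circ)-Y$.

*5. Gating.* Let $\Delta=\Pi[\dot\phi(\sqrt nZ)\odot V]$, where $V=\Pi V$. Replacing $V^\circ$ by $\Pi V^\circ$, we may assume $\mathbb EV^\circ=0$, by Lemma D.2. Let $V^{\rm c}$ be $V^\circ$ with its entries clipped to $[-\rho,\rho]$, where
$$\rho=K\sqrt{2(\log O)/n}.$$
By (G1), each entry satisfies
$$\mathbb E(|V^\circ_{ai}|-\rho)_+^2\le\int_0^\infty4\delta\,e^{-n(\rho^2+\delta^2)/(2K^2)}\,d\delta=\frac{4K^2}{nO}.$$
There are at most $nO$ entries, so $\mathbb E\|V^\circ-V^{\rm c}\|_F\le2K$. This norm is the distance from $V^\circ$ to a cube, so it is $K$-Lipschitz. Hence it is at most $4K$ outside one exceptional event.

Put $B=\Pi[\dot\phi(\sqrt nZ^\circ)\odot V^{\rm c}]$. It is equivariant, since clipping is odd and $\dot\phi$ is even when $\phi$ is odd. Using $|\dot\phi|\le1$ and $|V^{\rm c}_{ai}|\le\rho$, its Lipschitz constant is at most $K+c_\phi\sqrt n\rho K$. In the same way,
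$$\|\Delta-B\|_F\le\|V-V^{\rm c}\|_F+c_\phi\sqrt n\rho\,\|Z-Z^\circ\|_F\le K':=5K+c_\phi K^2\sqrt{2\log O}.$$
By Lemma D.2, $\Delta$ is $8K'$-tame with surrogate $\operatorname{proj}_{8K'}(B)$. This adds a second exceptional event.

*Assembling a step.* Training preserves $W_l=\Pi_lW_l\Pi_{l-1}$. So the projected gradient of a group's mean loss in layer $l$ is $(\gamma/s)\Delta_lH_{l-1}^\top$, where
$$H_0=X,\qquad Z_l=W_lH_{l-1},\qquad H_l=\Pi\,n^{-1/2}\phi(\sqrt nZ_l),$$
$$\Delta_{L+1}=\operatorname{softmax}(\gamma W_{L+1}H_L)-Y,\qquad\Delta_l=\Pi\big[\dot\phi(\sqrt nZ_l)\odot(W_{l+1}^\top\Delta_{l+1})\big].$$
This is a sequence of $\mathcal O(L)$ of our operations. Since $K\ge\max(2,\log O,\gamma)$, each operation replaces $K$ by at most a fixed power of $K$.

A batch gradient is the average of its group gradients. So (4) expresses each new weight matrix as a combination of tame matrices whose absolute coefficients sum to at most $\Lambda+\Lambda^2$. By induction, all layers of $\theta_T$ are $K$-tame with $K\le\Lambda^{C^T}$.

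Their surrogates form a $\sqrt LK$-Lipschitz map $\theta^\circ$, whose law is permutation invariant by equivariance. Outside the exceptional events, $|\theta_T-\theta^\circ|\le\sqrt LK$, and every $\theta$ in the statement lies in $\mathcal B_{3K}$. Apply Theorem C.2 with $\kappa=3K$ and enlarge $C$. The number of exceptional events, including those of Theorem C.2, is at most $(L+1)+3LN_g+L\le6LN_g$. ∎

## Appendix E: Tightness of the Bounds

Take $L=1$, $\phi=\tanh$, $\gamma=1$ and $d=m+1$, where $1\le m\le O/2$. Initialize all weights independently from $\mathcal N(0,1/n)$. Take one gradient step of size $m$ on the mean loss of the basis vectors $e_1,\dots,e_m$, with labels $1,\dots,m$. For a standard Gaussian $g$, put
$$\mu=\mathbb E\phi(g)^2,\qquad\nu=\mathbb E\dot\phi(g)^2.$$
Both lie in $(0,1)$.

**Theorem E.1 (Formal version of Theorem 4.2).** *Fix $m$ and $O$, and let $x_*=e_{m+1}$. With probability tending to one as $n\to\infty$, the following hold after the step. We have $R_1\le\sqrt m$ and $\|W_2\|\le2$. Each $z_1(e_c)$ with $c\le m$ has moved by at least $\sqrt\nu/2$. Moreover,*
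$$\min_{k\in\mathbb R}\|\Theta(x_*,x_*)-kI_O\|_F\ge\frac{\mu\nu}3\sqrt m,\qquad\|\Theta(x_*,x_*)\|_F\le3\sqrt O,\qquad\Psi(x_*,x_*)=1 .$$

*Proof.* Let $W$ be the initial last layer and $H\in\mathbb R^{n\times m}$ the initial training features. Put $E=Y-\operatorname{softmax}(WH)$. The new last layer is $W+EH^\top$. The last column of $W_1$ does not change, so the gate matrix $D=\operatorname{diag}(u_1(x_*))$ is independent of $(W,H)$.

The law of large numbers over neurons gives
$$WW^\top\to I,\qquad WH\to0,\qquad H^\top H\to\mu I,$$
$$WD^2W^\top\to\nu I,\qquad WD^2H\to0,\qquad H^\top D^2H\to\mu\nu I .$$
Hence $E\to\bar Y=(I-vv^\top)Y$, and (1) gives
$$\Theta(x_*,x_*)\to(\mu+\nu)I_O+\mu\nu\,\bar Y\bar Y^\top. \tag{10}$$

Since $\bar Y^\top\bar Y=I_m-\mathbf 1\mathbf 1^\top/O$, the matrix $\bar Y\bar Y^\top$ has $m$ eigenvalues in $[1/2,1]$ and at least $m$ zero eigenvalues. Pair each nonzero eigenvalue with a zero one. Each pair contributes at least $1/8$ to the squared distance from any multiple of the identity. This proves the kernel bounds.

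Finally, $R_1^2\to\mu m(1-1/O)$, and $\|W+EH^\top\|^2$ has limit at most $1+\mu$. The change in $z_1(e_c)$ is $u_1(e_c)\odot W^\top Ee_c$, whose squared norm tends to $\nu(1-1/O)$. ∎

By (10), the pNTK at $x_*$ tends to $\mu+\nu$. For $m=1$, the first-logit kernel exceeds this limit by $\mu\nu(1-1/O)^2$, and the largest eigenvalue exceeds it by $\mu\nu(1-1/O)$. This proves the remark in Section 4.2.

**Symmetry alone is not enough.** Take $L=1$, ReLU, $d=O$, and $n$ divisible by $O$. Partition the neurons uniformly at random into $O$ equal labeled groups. Let the columns of $W_1$ be the normalized indicators of the groups, and let $W_2=W_1^\top$. This law is permutation invariant, with $\kappa=1$.

For $x$ uniform on $\{\pm O^{-1/2}\}^O$, put $\zeta_c=\mathbf 1\{x_c>0\}$. Then
$$\Theta(x,x)=\operatorname{diag}\big((I+vv^\top)\zeta\big),\qquad\Psi(x,x)=1.$$
The diagonal has covariance at least $I/4$. Its mean squared distance from any $r$-dimensional space of matrices is therefore at least $(O-r)/4$. So an $\varepsilon$-accurate sum of Kronecker products needs at least $(1-4\varepsilon^2)O$ terms.

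## Appendix F: Kernel Regression

*Proof of Corollary 5.1.* Put $E=\Theta-\Theta'$. Multiplying out shows that
$$(S-S')(\Theta(\mathcal D,\mathcal D)+\lambda I)=E(\mathcal X,\mathcal D)-S'E(\mathcal D,\mathcal D).$$
Hence $\|S-S'\|_F\le(1+\|S'\|)\,\varepsilon\sqrt O\,\|\Psi\|_F/\lambda$. Factoring $\Theta'$ as a Gram matrix and using $\sigma/(\sigma^2+\lambda)\le1/(2\sqrt\lambda)$ gives $\|S'\|^2\le\|\Theta'(\mathcal X,\mathcal X)\|/(4\lambda)$.

For vectors $y,y'$ orthogonal to $v$,
$$\mathbb E[Qy(Qy')^\top]=\frac{\langle y,y'\rangle}{O-1}(I-vv^\top).$$
So the second-moment matrix of $\operatorname{vec}(QY)$ has norm at most $\|Y\|^2/(O-1)$. The expectation in the corollary is therefore at most $\|S-S'\|_F^2\|Y\|^2/(O-1)$. Use $O/(O-1)\le2$. ∎

*Proof of Proposition 6.1.* Stationarity says that $\theta=\sum_iJ(x_i)^\top\alpha_i$, where each $\alpha_i$ is a multiple of $y_i-\operatorname{softmax}(\gamma f(x_i))$ and so is orthogonal to $v$. Its last-layer block reads $W_{L+1}=\sum_i\alpha_ih_L(x_i)^\top$. Thus $W_{L+1}^\top v=0$, and by (1), $\hat\Theta=\Phi_{L+1}$.

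For ReLU, $h_l=u_l\odot z_l$ whatever the gates are at zero, so $J(x)\theta=(L+1)f(x)$. We obtain, for every $x$,
$$\sum_i\hat\Theta(x,x_i)\alpha_i=f(x),\qquad\sum_i\Theta(x,x_i)\alpha_i=(L+1)f(x).$$
Every positive semidefinite kernel satisfies $\Theta(x,\mathcal D)\Theta(\mathcal D,\mathcal D)^+\Theta(\mathcal D,\mathcal D)=\Theta(x,\mathcal D)$. So both $S_0(x)$ and $\hat S_0(x)$ map $\operatorname{vec}f(\mathcal D)$ to $f(x)$.

Because $W_{L+1}^\top v=0$, the kernel $\Theta$ is block diagonal for the splitting $\mathbb Rv\oplus v^\perp$, with first block $\hat\Theta$. The columns of $Y-\bar Y$ are multiples of $v$, so the two smoothers also agree on $\operatorname{vec}(Y-\bar Y)$. Subtracting the two predictors and using these two agreements gives the stated identity. ∎
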